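\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}

\title{A Short Proof of the Source Delay Formulas for Mobile Ad Hoc Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The source delay of a packet is the time it stays in the queue of the node that generated it. Gao, Shen, Jiang and Li determined its steady state distribution, mean and variance in a cell-partitioned mobile ad hoc network (MANET) with IID mobility, time-invariant channel access probabilities, Bernoulli traffic, buffer size $M$ and dispatch limit $f$. Their derivation relies on Quasi-Birth-and-Death theory and phase-type theory. This paper gives a short, self-contained proof of their theorem in the same model, for all $M$ and $f$. We first observe the queue in the middle of a slot, where one balance equation determines the state produced by inserting a packet. For a packet generating probability strictly between $0$ and $1$, its distribution is the normalized vector $[\mb{r}\;\mb{rR}\cdots\mb{rR}^{M-1}]$, with $\mb{r}$ and $\mb{R}$ explicit. No boundary equations and no case distinctions on $M$ arise. We then read all four delay formulas from one first-step identity. The only result quoted is the convergence theorem for finite Markov chains.
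\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a mobile ad hoc network (MANET), moving nodes share a wireless channel without fixed infrastructure. A new packet may therefore wait a long time at its source, both for the packets ahead of it and for its own transmissions. This time is called the source delay.

Gao, Shen, Jiang and Li \cite{Gao} studied it for sources that store at most $M$ packets and dispatch each packet at most $f$ times (the PD-$f$ scheme). Their main theorem \cite[Theorem~1]{Gao} gives its probability mass function, cumulative distribution function (CDF), mean and variance.

Their proof has three stages. It solves a Quasi-Birth-and-Death (QBD) process, separately for $M=1$, $M=2$ and $M\ge3$, by means of boundary systems and a quoted matrix-geometric solution. It then uses two auxiliary block matrices to find the state just after a packet is inserted. Finally, it applies phase-type theory, a spectral radius criterion and matrix power series to an absorbing chain.

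This paper proves the same theorem without solving that QBD process. We use the model of \cite{Gao}, whose assumptions are set out in Section~\ref{sec:prelim}. The contributions are the following.

\begin{itemize}
\item We replace the first two stages by one equation, written at the instant between transmission and packet generation. For a generating probability $0<\lambda<1$, it gives the state after an insertion in closed form, for every $M\ge1$ at once. The empty queue is just the first term of a geometric sequence, and the probability of a full queue is never needed.

\item We replace the third stage by one first-step identity, applied to four functions. No matrix series is summed.

\item We derive the transmission probabilities, whose proof is only outlined in \cite{Gao}, by counting occupied cells. Thus no lemma of \cite{Gao} is assumed.
\end{itemize}

The tools are classical. The main ones are a crossing identity of the kind used by Neuts \cite{Neuts82} and first-step analysis \cite{KS}. The saving comes from where they are applied.

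Section~\ref{sec:prelim} recalls the model, and Section~\ref{sec:frame} sets up the mid-slot description. Section~\ref{sec:delay} states the results, which Section~\ref{sec:num} checks and illustrates. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes. The three appendices contain the whole proof.

\section{Preliminaries}\label{sec:prelim}

This section recalls the network, the Medium Access Control (MAC) protocol and the dispatching scheme of \cite{Gao}.

\subsection{System Models}

\textbf{Network Model and Mobility Model:} Time is slotted. A torus is divided into $m\times m$ cells, $m\ge3$, and holds $n\ge2$ nodes. In every slot each node picks a cell uniformly, independently of the other nodes and of the past (IID mobility).

\textbf{Communication Model:} The range of a node consists of its own cell and the eight surrounding cells. A transmission carries one packet.

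\textbf{Traffic Model:} Each node $S$ has a destination $D\ne S$. Independently in each slot, $S$ generates a packet with probability $\lambda>0$. The packet joins a first-come-first-serve \emph{local-queue} of capacity $M\ge1$ if there is room, and is lost otherwise. As in the transition matrices of \cite{Gao}, transmission precedes generation within a slot.

\subsection{MAC Protocol}

Cells whose coordinates agree modulo $\alpha$ form a class. Here $\alpha=\min\{\lceil(1+\Delta)\sqrt8+2\rceil,m\}$, and $\Delta\ge0$ is a guard factor against interference. One of the $\alpha^2$ classes is active in each slot. Every occupied active cell gives the channel to one of its nodes, chosen uniformly, and the transmission of that node succeeds.

As in \cite{Gao}, a node lies in an active cell with probability $1/\alpha^2$ in every slot, independently of the past.

\begin{remark}
This last assumption is implicit in \cite[Lemma~1]{Gao}. It holds when the classes are activated in rotation and $\alpha$ divides $m$. It holds for every $m$ when the active class is drawn afresh and uniformly in each slot.
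\end{remark}

\subsection{PD-$f$ Scheme}

Let $f\ge1$ and $0<q<1$. Suppose that $S$ has the channel and its local-queue is not empty. If $D$ is in range, $S$ sends it the head-of-line (HoL) packet and removes that packet. Otherwise $S$ dispatches the HoL packet if an independent coin, with success probability $q$, succeeds. A packet is also removed at its $f$-th dispatch.

\section{Mid-Slot Theoretical Framework}\label{sec:frame}

This section describes the two halves of a slot separately. We never need the transition matrix of a whole slot.

\subsection{Mid-Slot Modeling}

Fix a source $S$. Its local-queue is in state $(l,j)$ if it holds $l$ packets and the HoL packet has been dispatched $j$ times, $0\le j<f$. We call $l$ the \emph{level}. The empty queue has state $(0,0)$. Slot $t$ consists of two steps,
\begin{equation*}
\mb{X}(t)\xrightarrow{\text{transmission}}\mb{Y}(t)
\xrightarrow{\text{generation}}\mb{X}(t+1),
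\end{equation*}
so the mid-slot state $\mb{Y}(t)$ is the one that a new packet finds.

Whether or not the queue is empty, we say that a slot has
\begin{itemize}
\item \emph{type 0} if $S$ has the channel and $D$ is in range;
\item \emph{type 1} if $S$ has the channel, $D$ is out of range and the coin succeeds;
\item \emph{type 2} otherwise.
\end{itemize}
The types are independent of each other and of packet generation. Let $p_i$ be the probability of type $i$.

\subsection{Transitions and Some Basic Results}

Let $\mb{Q}$ be the $f\times f$ matrix with $p_2$ on the diagonal, $p_1$ just above it and zeros elsewhere. Write $\mb{I}$ for an identity matrix and $\one$ for a column of ones, and put
\begin{align*}
\mb{c}&=\one-\mb{Q}\one=[p_0\;\cdots\;p_0\;\;p_0+p_1]^{\top},\\
\mb{r}&=[1\;\;0\;\cdots\;0].
\end{align*}
For $l\ge1$, the transmission step takes $(l,j)$ to $(l,j')$ with probability $Q_{jj'}$ and to $(l-1,0)$ with probability $c_j$. It leaves the empty queue unchanged. For $l<M$, the generation step takes $(l,j)$ to $(l+1,j)$ with probability $\lambda$. Otherwise it changes nothing.

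\begin{lemma}\label{lem:p}
With $\beta=1-1/m^2$, we have
\begin{align}
p_0&=\frac{9n-m^2-(8n+1-m^2)\beta^{n-1}}{\alpha^2n(n-1)},\label{eq:p0}\\
p_1&=\frac{q(m^2-9)(1-\beta^{n-1})}{\alpha^2(n-1)},\label{eq:p1}
\end{align}
and $p_2=1-p_0-p_1$. Both $p_0$ and $p_2$ are positive.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:p}.
\end{IEEEproof}

\section{Source Delay Analysis}\label{sec:delay}

\begin{definition}
A packet inserted into the local-queue in slot $t$ and removed in slot $t+U$ has source delay $U$. The steady state law of $U$ is the limit, as $t\to\infty$, of its law given that an insertion occurs in slot $t$.
\end{definition}

We first find the state in which a packet starts, and then follow the packet until it is removed.

\subsection{State Distribution of Local-Queue}

For $1\le l\le M$, let $\bpi^*_{\Omega,l}$ be the row vector with entries
\begin{equation*}
\lim_{t\to\infty}\Pr\{\mb{X}(t+1)=(l,j)\mid\text{insertion in slot }t\},
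\end{equation*}
$0\le j<f$. Then $\bpi^-_\Omega=[\bpi^*_{\Omega,1}\cdots\bpi^*_{\Omega,M}]$ is the vector of the same name in \cite[Theorem~1]{Gao}.

\begin{lemma}\label{lem:pi}
Let $0<\lambda<1$. The matrix
\begin{equation}
\mb{R}=\lambda\mb{Q}\,[\mb{I}-(1-\lambda)\mb{Q}-\lambda\one\mb{r}]^{-1}\label{eq:R}
\end{equation}
is well defined. For all $M,f\ge1$ and every initial state, the above limits exist, and
\begin{equation}
\bpi^*_{\Omega,l}=\frac{\mb{r}\mb{R}^{l-1}}{\sum_{k=0}^{M-1}\mb{r}\mb{R}^k\one},
\qquad 1\le l\le M.\label{eq:pi}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pi}.
\end{IEEEproof}

\begin{remark}\label{rem:one}
If $\lambda=1$, the level of $\mb{X}(t)$ never falls, and it rises in each type 2 slot until it reaches $M$. From then on, every insertion follows a removal in the same slot. Insertions have probability at least $p_0$ in every slot, so $\bpi^-_\Omega$ exists and is the unit mass at $(M,0)$.
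\end{remark}

\subsection{CDF, Mean and Variance of Source Delay}

Define a matrix and a column, each with $M$ block rows, by
\begin{equation*}
\mb{T}=\begin{bmatrix}
\mb{Q}&&&\\
\mb{cr}&\mb{Q}&&\\
&\ddots&\ddots&\\
&&\mb{cr}&\mb{Q}
\end{bmatrix},\qquad
\mb{c}^+=\begin{bmatrix}\mb{c}\\ \mb{0}\\ \vdots\\ \mb{0}\end{bmatrix}.
\end{equation*}
For $M=1$ these are $\mb{Q}$ and $\mb{c}$. The following is the main theorem of \cite{Gao}, with its initial vector made explicit.

\begin{theorem}\label{thm}
In the PD-$f$ MANET of Section~\ref{sec:prelim}, for all $M,f\ge1$ and $0<\lambda\le1$, the steady state source delay $U$, its mean $\overline U$ and its variance $\sigma_U^2$ satisfy
\begin{align}
\Pr\{U=u\}&=\bpi^-_\Omega\mb{T}^{u-1}\mb{c}^+,\quad u\ge1,\label{eq:pmf}\\
\Pr\{U\le u\}&=1-\bpi^-_\Omega\mb{T}^u\one,\quad u\ge0,\label{eq:cdf}\\
\overline U&=\bpi^-_\Omega(\mb{I}-\mb{T})^{-2}\mb{c}^+,\label{eq:mean}\\
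\sigma_U^2&=\bpi^-_\Omega(\mb{I}+\mb{T})(\mb{I}-\mb{T})^{-3}\mb{c}^+-\overline U^2.\label{eq:var}
\end{align}
Here $\bpi^-_\Omega$ is given by (\ref{eq:pi}) if $\lambda<1$, and by Remark~\ref{rem:one} if $\lambda=1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
\end{IEEEproof}

\section{Checks and Illustrations}\label{sec:num}

Nothing in this section is used in the proof. Throughout it, $0<\lambda<1$.

\subsection{Source Delay Validation}

The matrix (\ref{eq:R}) is the rate matrix of \cite[Lemma~3]{Gao}. Indeed, the blocks defined there satisfy $\mb{A_0}=\lambda\mb{Q}$ and
\begin{equation*}
\mb{A_1}+\mb{A_0}\one\mb{r}=(1-\lambda)\mb{Q}+\lambda(\mb{c}+\mb{Q}\one)\mb{r},
\end{equation*}
and $\mb{c}+\mb{Q}\one=\one$. Thus (\ref{eq:pi}) shows that the boundary systems and the further matrices $\mb{R_M}$, $\mb{P_1}$ and $\mb{P_2}$ of \cite{Gao} can all be dropped when the delay is computed.

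For a check by hand, take the artificial values $M=f=2$, $p_0=p_1=1/4$ and $\lambda=1/2$. Then $\mb{rR}=[2\;\;1/2]$, so $\bpi^-_\Omega=[2\;0\;4\;1]/7$, $\overline U=5$ and $\sigma_U^2=58/7$. The procedure of \cite{Gao} first finds the stationary vector $[2\;6\;1\;8\;6]/23$ and then converts it to the same $\bpi^-_\Omega$. The mean level is $35/23$ and the insertion rate is $7/23$, so Little's law also gives $\overline U=5$.

\subsection{Source Delay Illustrations}

For $f=1$, put $\mu=p_0+p_1$. Then $\mb{R}$ is the number $\lambda(1-\mu)/(\mu(1-\lambda))$, and (\ref{eq:pi}) is the familiar truncated geometric law (compare \cite{Liu}).

For general $f$, the plots in \cite{Gao} show the mean delay growing with $M$. Formula (\ref{eq:pi}) explains this. Since $\mb{R}$ does not depend on $M$, the insertion law for capacity $M+1$ is a mixture of the one for capacity $M$ and a law on level $M+1$. Ignore later packets and put $v=lf-j$. Until $v$ reaches $0$, slots of types 0, 1 and 2 send it to $f(\lceil v/f\rceil-1)$, $v-1$ and $v$, respectively. These maps are nondecreasing, so for a fixed sequence of types a larger $v$ never gives a shorter delay. Level $M+1$ has the largest values of $v$. Hence $\Pr\{U>u\}$ is nondecreasing in $M$ for every $u$.

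\section{Related Works}\label{sec:related}

The earlier work closest to this paper concerns either delay in MANETs or finite queues in general.

\subsection{MANET Delay Study}

The model, the formulas of Lemma~\ref{lem:p}, the matrix $\mb{R}$ and Theorem~\ref{thm} are those of \cite{Gao}. That paper also notes that later packets may be ignored, and its conditioning argument uses the mid-slot state implicitly. Its balance equations, however, are written at slot boundaries and solved by appeal to \cite{LR}. Liu \emph{et al.} \cite{Liu} later treated a finite source buffer as a birth-death chain. That analysis is elementary, but it corresponds to $f=1$ and concerns the mean delay.

\subsection{Finite Queue Analysis}

The local-queue is a discrete-time queue with Bernoulli arrivals and phase-type service. The closest classical result is Neuts's explicit solution of the continuous-time M/PH/1 queue and its bounded version \cite{Neuts82}, \cite[Ch.~3]{Neuts81}. Lemma~\ref{lem:pi} is a discrete-time counterpart of that solution, and we take from it the idea of lowering the order of the balance equations with a crossing identity (see also \cite{SS}). Explicit rate matrices for a class of finite QBD processes appear in \cite{GM}, and the discrete-time theory is surveyed in \cite{Alfa}. Recently, Cao \cite{Cao} obtained the delay transform of a finite slotted queue with general renewal arrivals, from a balance system that couples all levels.

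Applied to the local-queue, the classical explicit method starts from the three-term balance equations and their boundary versions. It deduces the crossing identity, solves for the distribution at slot boundaries, and converts that distribution to the one seen at insertions. At slot boundaries the empty and the full level are both exceptional, and both enter the conversion, because a queue that starts a slot full can still admit a packet. The mid-slot equation (\ref{eq:key}) avoids the three-term system, both boundary computations and the conversion.

Some other ingredients are also known. That Bernoulli arrivals see the distribution at pre-arrival instants is the BASTA property \cite{ElTaha}. Proportionality of queue length distributions across buffer sizes is studied in \cite{IM}. Computing moments of absorption times by first-step analysis is a textbook method \cite[Ch.~III]{KS}.

\section{Conclusion}\label{sec:concl}

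This paper gave a short proof of the source delay theorem of \cite{Gao}, in the same model and for all buffer sizes and dispatch limits. One mid-slot balance equation determines where a packet starts, and one first-step identity determines how long it stays. For $0<\lambda<1$, the proof also gives the initial vector of the theorem in closed form, using a single $f\times f$ matrix inverse.

\appendices

\section{Proof of Lemma~\ref{lem:p}}\label{app:p}

Let every occupied cell, active or not, choose one of its nodes uniformly as its winner. In a network of $k$ nodes, the expected number of winners is the expected number of occupied cells, $m^2(1-\beta^k)$. By symmetry among nodes and among cells, a given node wins with probability
\begin{equation*}
w_k=m^2(1-\beta^k)/k,
\end{equation*}
whichever cell it is in. So $S$ has the channel with probability $w_n/\alpha^2$.

Given the cell of $S$, node $D$ is out of range with probability $1-9/m^2$. In that case $D$ does not compete with $S$, and $S$ wins with probability $w_{n-1}$. Hence $\alpha^2p_1=q(1-9/m^2)w_{n-1}$, which is (\ref{eq:p1}), and
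\begin{align*}
\alpha^2p_0&=w_n-(1-9/m^2)w_{n-1}\\
&=\frac{m^2-(m^2-1)\beta^{n-1}}{n}-\frac{(m^2-9)(1-\beta^{n-1})}{n-1},
\end{align*}
which is (\ref{eq:p0}). Finally, $p_0>0$ because $S$ can win an active cell that contains $D$, and $p_2\ge1-1/\alpha^2>0$.

\section{Proof of Lemma~\ref{lem:pi}}\label{app:pi}

We use the following convergence theorem \cite[Ch.~V, \S2]{Doob}. If a power of the transition matrix of a finite Markov chain has a strictly positive column, then the law of the chain converges, from every start, to its unique stationary distribution. This applies to $\mb{X}(t)$, because $M$ consecutive type 0 slots with no new packet empty the queue.

Take the chain to be stationary. Let $\mb{y}_l$ be the row vector with entries $\Pr\{\mb{Y}(t)=(l,j)\}$, $0\le j<f$. Note that $\mb{y}_0$ is a multiple of $\mb{r}$. We claim that, for $1\le l<M$,
\begin{equation}
\mb{y}_l=\big(\lambda\mb{y}_{l-1}+(1-\lambda)\mb{y}_l\big)\mb{Q}
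+\lambda(\mb{y}_l\one)\,\mb{r}.\label{eq:key}
\end{equation}
The two terms are the two ways to be at level $l$ at mid-slot.
\begin{itemize}
\item The slot starts at level $l$ and no packet is removed. By the preceding generation step, the states of level $l$ start the slot with probabilities $\lambda\mb{y}_{l-1}+(1-\lambda)\mb{y}_l$. The transmission step multiplies this row by $\mb{Q}$.

\item The slot starts at level $l+1$ and a packet is removed, which leaves state $(l,0)$. Let $d$ be the probability of this event. The transmission step lowers $\Pr\{\text{level}>l\}$ by $d$, and the generation step raises it by $\lambda\mb{y}_l\one$. By stationarity, $d=\lambda\mb{y}_l\one$.
\end{itemize}

With $\mb{N}=(1-\lambda)\mb{Q}+\lambda\one\mb{r}$, equation (\ref{eq:key}) reads $\mb{y}_l(\mb{I}-\mb{N})=\lambda\mb{y}_{l-1}\mb{Q}$. The matrix $\mb{N}$ is nonnegative, with row sums at most $1-(1-\lambda)p_0<1$. So it is a strict contraction in the maximum norm, and $\mb{I}-\mb{N}$ is invertible. Thus $\mb{y}_l=\mb{y}_{l-1}\mb{R}$, and
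\begin{equation*}
\mb{y}_l=(\mb{y}_0\one)\,\mb{r}\mb{R}^l,\qquad 0\le l<M.
\end{equation*}

For $1\le l\le M$, the probability that slot $t$ has an insertion and ends in state $(l,j)$ is entry $j$ of $\lambda\mb{y}_{l-1}$. From any other start these probabilities converge to the same values, since they are fixed linear functions of the law of $\mb{X}(t)$. Their sum is at least $\lambda p_0>0$, because a type 0 slot always leaves room for a packet. Dividing by the sum gives (\ref{eq:pi}).

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

Say that a packet has \emph{position} $(l,j)$ if it is $l$-th in line and the HoL packet has been dispatched $j$ times. Just after insertion, its position is the state of the queue, so it has steady state law $\bpi^-_\Omega$. Later packets stand behind it, so the position changes only in transmission steps. In each later slot, independently of the past, the packet therefore moves between positions with the probabilities in $\mb{T}$, or is removed with the probability in $\mb{c}^+=(\mb{I}-\mb{T})\one$.

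Write $\langle Z\rangle$ for the column of expectations of a random variable $Z$, indexed by the initial position. Conditioning on the first slot after insertion gives
\begin{equation}
\langle g(U-1)\rangle=\mb{T}\,\langle g(U)\rangle\label{eq:step}
\end{equation}
for every function $g\ge0$ on $\{0,1,2,\dots\}$ with $g(0)=0$.

First take for $g$ the indicator of $\{u\}$, $u\ge1$, and then that of $(u,\infty)$, $u\ge0$. Starting from $\langle1_{\{U=1\}}\rangle=\mb{c}^+$ and $\langle1_{\{U>0\}}\rangle=\one$, induction on $u$ gives
\begin{equation}
\langle1_{\{U=u\}}\rangle=\mb{T}^{u-1}\mb{c}^+,\qquad
\langle1_{\{U>u\}}\rangle=\mb{T}^u\one.\label{eq:law}
\end{equation}

The packet is removed no later than the $M$-th type 0 slot after its insertion. So $U$ is at most a sum of $M$ geometric variables, and $\mb{h}=\langle U\rangle$ and $\mb{s}=\langle U^2\rangle$ are finite. Taking $g(u)=u$ and $g(u)=u^2$ in (\ref{eq:step}) gives
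\begin{equation*}
\mb{h}-\one=\mb{Th},\qquad \mb{s}-2\mb{h}+\one=\mb{Ts}.
\end{equation*}
Hence $(\mb{I}-\mb{T})\mb{h}=\one$ and $(\mb{I}-\mb{T})\mb{s}=(\mb{I}+\mb{T})\mb{h}$. The matrix $\mb{I}-\mb{T}$ is block triangular with triangular diagonal blocks, so its determinant is $(p_0+p_1)^{Mf}\ne0$. Using $\one=(\mb{I}-\mb{T})^{-1}\mb{c}^+$, we obtain
\begin{equation}
\mb{h}=(\mb{I}-\mb{T})^{-2}\mb{c}^+,\quad
\mb{s}=(\mb{I}+\mb{T})(\mb{I}-\mb{T})^{-3}\mb{c}^+.\label{eq:mom}
\end{equation}
Multiplying (\ref{eq:law}) and (\ref{eq:mom}) on the left by $\bpi^-_\Omega$ proves (\ref{eq:pmf})--(\ref{eq:var}).

\begin{thebibliography}{13}

\bibitem{Gao}
J.~Gao, Y.~Shen, X.~Jiang, and J.~Li, ``Source delay in mobile ad hoc networks,'' arXiv:1310.7444, 2013.

\bibitem{Neuts82}
M.~F. Neuts, ``Explicit steady-state solutions to some elementary queueing models,'' \emph{Operations Research}, vol.~30, no.~3, pp.~480--489, 1982.

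\bibitem{KS}
J.~G. Kemeny and J.~L. Snell, \emph{Finite Markov Chains}. Van Nostrand, 1960.

\bibitem{Liu}
J.~Liu, Y.~Xu, Y.~Shen, X.~Jiang, and T.~Taleb, ``On performance modeling for MANETs under general limited buffer constraint,'' arXiv:1609.02252, 2016.

\bibitem{LR}
G.~Latouche and V.~Ramaswami, \emph{Introduction to Matrix Analytic Methods in Stochastic Modeling}. SIAM, 1999.

\bibitem{Neuts81}
M.~F. Neuts, \emph{Matrix-Geometric Solutions in Stochastic Models: An Algorithmic Approach}. Johns Hopkins University Press, 1981.

\bibitem{SS}
P.~M. Snyder and W.~J. Stewart, ``Explicit and iterative numerical approaches to solving queueing models,'' \emph{Operations Research}, vol.~33, no.~1, pp.~183--202, 1985.

\bibitem{GM}
L.~G\"un and A.~M. Makowski, ``Matrix-geometric solution for finite capacity queues with phase-type distributions,'' University of Maryland, ISR Tech. Rep. TR 1987-167, 1987.

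\bibitem{Alfa}
A.~S. Alfa, ``Discrete time queues and matrix-analytic methods,'' \emph{Top}, vol.~10, no.~2, 2002.

\bibitem{Cao}
D.~Cao, ``A recursive characterization of age of information in G/G/1/C queues,'' arXiv:2612.28057, 2026.

\bibitem{ElTaha}
M.~El-Taha, ``On BASTA for discrete-time queues,'' arXiv:2410.05032, 2024.

\bibitem{IM}
F.~Ishizaki and N.~Miyoshi, ``Sample-path analysis of the proportional relation and its constant for discrete-time single-server queues,'' \emph{J. Appl. Math. Stochastic Anal.}, Article ID 47125, 2006.

\bibitem{Doob}
J.~L. Doob, \emph{Stochastic Processes}. Wiley, 1953.

\end{thebibliography}

\end{document}
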